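\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\QR}{\mathrm{Q}\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Complexity of the Master Equation for Discrete-Time Stackelberg Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how the cost of solving the master equation of a discrete-time Stackelberg mean field game grows with the horizon $T$. The equation is a recursion of $T$ steps, which suggests linear growth. We consider a leader without a private type, piecewise polynomial data, and followers who respond exactly and break ties in the leader's favor. We restrict attention to well-posed games, in which the recursion always goes through and determines the leader's value and the followers' incentives uniquely. We show that each additional period acts as a block of real quantifiers. Comparing the leader's value with a threshold is complete for level $T-1$ of the real polynomial hierarchy for every fixed $T\ge2$, and complete for the first-order theory of the reals when $T$ is given in unary. We then construct one time-homogeneous game, with discount factor $1/2$, in which approximating the leader's value at a given state within $1/4$ takes $2^{\Omega(T)}$ steps for infinitely many $T$. This bound is unconditional. The value function of this game has doubly exponentially many jumps along a segment, and doubly exponential time suffices for every fixed well-posed game. Finally, using time-dependent rewards, we prove versions of these results for games with a unique population response and continuous value functions, where tie-breaking plays no role.
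\end{abstract}

\section{Introduction}

A government that subsidizes a vaccine, or a firm that prices a product, acts on a large population whose members look ahead. Their response to today's price depends on what they expect tomorrow's price to be. It is therefore important to know how far ahead such an interaction can be planned at a reasonable computational cost.

Mean field games \cite{HMC,LL} describe a large population through the distribution of its members' types, and their master equation \cite{CDLL} expresses equilibrium values as functions of this distribution. Vasal and Berry \cite{VB}, building on \cite{V19}, gave a master equation for discrete-time games with a Stackelberg leader. It is a backward recursion with one fixed-point equation per period. In each period the leader optimizes subject to the followers' response and takes her own later behavior as given, as in a feedback Stackelberg solution \cite{SC}. A main motivation in \cite{VB} is computational: the decomposition is said to replace a doubly exponential dependence on the horizon by a linear one.

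The number of equations is indeed linear. However, each equation has the solution of the next one among its data. In this paper we ask how hard the recursion is to solve when existence and uniqueness are not in doubt. We take a leader without a private type and piecewise polynomial data. Followers respond exactly and break ties in the leader's favor. For games that are well posed in the sense of Definition~\ref{def:wp}, we prove the following.
\begin{itemize}
\item For each fixed $T\ge2$, comparing the leader's value with a threshold is complete for the class $\Sigma_{T-1}\R$ of problems expressible with $T-1$ alternating blocks of real quantifiers. With $T$ in unary, it is complete for the first-order theory of the reals (Theorem~\ref{thm:levels}).
\item For one fixed game, approximating a single value within a constant takes time exponential in $T$ for infinitely many $T$, and the value function has doubly exponentially many pieces. The time bound persists when the leader is only approximately optimal. Doubly exponential time suffices for every fixed game (Theorem~\ref{thm:fixed}).
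\item If rewards may depend on time, similar results hold for exact solutions of games with a unique population response and continuous values (Theorem~\ref{thm:regular}).
\end{itemize}

The alternation of quantifiers needs an explanation, since there is only one leader and she maximizes an ordinary discounted sum. In a control problem her successive maximizations would merge into one. Here the followers anticipate her next decision, and their anticipation is recorded in the next mean field state. A reward that depends on this record matters to her today but is sunk tomorrow. This is the time inconsistency of \cite{KP,BG}. We use it to make the leader prefer exactly those states in which her next optimization will fail, which places a negation between consecutive periods.

The closest earlier work concerns multilevel optimization. Jeroslow \cite{Jer} showed that multilevel linear programs climb the discrete polynomial hierarchy, and Bolte et al.\ \cite{BLPV} showed that polynomial bilevel programs realize arbitrary semialgebraic value functions. In those models each level has its own objective. Hardness results are also known for commitment in finite stochastic games \cite{LMCPI}, for mean field games without a leader, where they concern the class PPAD \cite{YGH}, and for decentralized control with private observations \cite{BGIZ}. Guo, Hu and Zhang \cite{GHZ} reduce a Stackelberg mean field game in which the leader acts once to a minimax problem. We know of no earlier classification of the master equation, and of no unconditional lower bound for it. Schaefer and \v{S}tefankovi\v{c} \cite{SS} ask for natural complete problems at the higher levels of the real hierarchy. Meijer et al.\ \cite{MMMSS} give geometric two-player games that are complete for the full theory, together with the normal forms that we use. Theorem~\ref{thm:levels} gives a game-theoretic complete problem at every level.

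Our lower bounds for a fixed game use classical devices. These are recursive halving of a path \cite{Sav,FR}, its use to produce doubly exponentially many intervals \cite{DH,BD}, and the encoding of stacks by real numbers \cite{SiSo}. Our contribution is to show that the master equation carries them out.

Section~\ref{sec:model} gives the model and Section~\ref{sec:prelim} the preliminaries. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:regular} treats unique responses. Section~\ref{sec:ex} describes the two examples behind the lower bounds, and Section~\ref{sec:concl} concludes. The proofs are completed in the appendices.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $I=[0,1]$. The set of probability vectors on a finite set $S$ is $\cP(S)$, and $\|\cdot\|$ is the maximum norm. A \emph{term} is an expression built from variables and rational constants by $+$, $\times$ and $\max$. It defines a piecewise polynomial function that is Lipschitz on bounded sets. Running times refer to deterministic multitape Turing machines.

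\section{Model}\label{sec:model}

We use the model of \cite[Section~V]{VB}. A leader and a continuum of followers play in periods $t\in[T]$. The followers' type set $\cX$ and the action sets $\cA^f,\cA^l$ are finite. The leader has no private type, so our lower bounds also apply to the general model of \cite{VB}. The mean field state $z\in\cP(\cX)$ is public.

A follower's type evolves by a kernel $Q(x'|z,x,a^f,a^l)$. The rewards are $R^f_t(z,x,a^f,a^l)$ and $R^l_t(z,a^l)$, and the discount factor $\delta\in(0,1]$ is rational. A game is given by listing every entry of $Q$, $R^f_t$ and $R^l_t$ as a term in $z$. It is \emph{time-homogeneous} if the rewards do not depend on $t$.

A prescription $\gamma=(\gamma^l,\gamma^f)$ consists of $\gamma^l\in\cP(\cA^l)$ and $\gamma^f:\cX\to\cP(\cA^f)$. It moves the mean field to
\[
\phi(z,\gamma)=\sum_{x,a^f,a^l}z(x)\gamma^f(a^f|x)\gamma^l(a^l)\,Q(\cdot|z,x,a^f,a^l).
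\]
In all the games we construct, $Q$ is deterministic and depends on neither $z$ nor $a^l$. The leader thus influences the followers only through their rewards.

\section{Preliminaries}\label{sec:prelim}

\subsection{The master equation}
Set $V^l_{T+1}=V^f_{T+1}=0$. For $t=T,\dots,1$ and every $z$, let $BR_t(z,\gamma^l)$ be the set of $\gamma^f$ such that, for every $x$, the distribution $\gamma^f(\cdot|x)$ is supported on the maximizers over $a$ of
\begin{equation}\label{eq:f}
\E\big[R^f_t(z,x,a,A^l)+\delta V^f_{t+1}(\phi(z,\gamma),X')\big].
\end{equation}
Here $A^l\sim\gamma^l$ and $X'\sim Q(\cdot|z,x,a,A^l)$. Call $\gamma$ \emph{feasible} if $\gamma^f\in BR_t(z,\gamma^l)$. The recursion selects a feasible prescription $\theta_t[z]$ that maximizes
\begin{equation}\label{eq:l}
J_t(z,\gamma)=\E R^l_t(z,A^l)+\delta V^l_{t+1}(\phi(z,\gamma)).
\end{equation}
Then $V^l_t(z)=J_t(z,\theta_t[z])$, and $V^f_t(z,x)$ is the maximum of \eqref{eq:f} at $\gamma=\theta_t[z]$.

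When there are several responses, \cite{VB} does not specify which one the leader expects. Maximizing over feasible prescriptions is the usual strong Stackelberg convention. The results of Section~\ref{sec:regular} do not depend on this choice.

\begin{definition}\label{def:wp}
A game is \emph{well posed} if, whichever maximizers are selected along the recursion, the maximum of \eqref{eq:l} is attained at every $(t,z)$, and the functions $V^l_t(z)$ and $V^f_t(z,x)-V^f_t(z,x')$ do not depend on the selections.
\end{definition}

An \emph{$\varepsilon$-solution} is produced by the same recursion, except that the feasible prescription $\theta_t[z]$ need only come within $\varepsilon$ of the supremum of \eqref{eq:l}. The followers still respond exactly.

\subsection{The real polynomial hierarchy}
A problem is in $\QR$ if it reduces in polynomial time to the truth of first-order sentences over $(\R,+,\times,<)$. It is in $\Sigma_k\R$ if $k$ alternating quantifier blocks, starting with $\exists$, suffice. Thus $\Sigma_1\R=\exists\R$. A problem with a promise belongs to a class if some problem in the class agrees with it on the promised inputs. We use two known results.

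\begin{itemize}
\item[(F1)] Consider sentences
\begin{equation}\label{eq:nf}
\exists \xi_1\in I^n\ \neg\exists \xi_2\in I^n\cdots\neg\exists \xi_k\in I^n:\quad P_1(\xi)=\dots=P_r(\xi)=0,
\end{equation}
where the $P_j$ are rational polynomials of degree at most two. Deciding them is $\Sigma_k\R$-complete for each fixed $k\ge1$. It is $\QR$-complete when $k$ is odd and part of the input. These are Theorems~5 and~2 of \cite{MMMSS}, after rescaling the variables to $I$, complementing for even $k$, and adding a dummy quantifier if needed.
\item[(F2)] For a fixed number of variables, quantifier elimination over $\R$ takes time polynomial in the length of the formula, with polynomials written densely \cite[Ch.~14]{BPR}.
\end{itemize}

\subsection{Token games}
A \emph{token game} has positions $p\in I^d$. A move from $p$ to $p'$ is \emph{legal} if $q_j(p,p')\le0$ for all $j\in[r]$, where the $q_j$ are rational polynomials of degree at most two. Define
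\begin{equation}\label{eq:W}
W_0=\emptyset,\qquad W_{h+1}=\{p:\text{some legal move from $p$ leads to a position outside } W_h\}.
\end{equation}
If two players alternate, at most $h$ moves remain, and a player who cannot move loses, then $W_h$ is the set of positions won by the player to move.

\section{Complexity of the Backward Recursion}\label{sec:main}

\subsection{A game in which the leader plays against herself}\label{sec:constr}
Fix a token game and a discount factor $\delta$. Identify $p\in I^d$ with the vector $y\in\cP([d+1])$ such that $y(i)=p_i/d$ for $i\le d$. Extend the token game to the whole simplex by keeping its inequalities and adding $d\,y'(i)\le1$ for $i\le d$. This does not change $W_h$ on the cube. Write all the inequalities as $q_j(y,y')\le0$, $j\in[r]$, scaled so that $|q_j|\le1$.

A follower's type is $x=(i^-,i,j)$. It consists of her previous and current \emph{locations} $i^-,i\in[d+1]$ and a \emph{bet} $j\in\{+,-,0,1,\dots,r\}$. Her action is a pair $(i',j')$, and her next type is $(i,i',j')$. Given $z$, let $y^-$ and $y$ be the laws of $i^-$ and $i$, and let $z(+)$ and $z(-)$ be the masses of the bets $+$ and $-$.

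The leader's action is a pair $(k,c)\in[d+1]\times\{0,1\}$. She subsidizes location $k$, and $c=1$ announces that the current position $y$ is winning. The rewards are
\begin{align}
R^f&=-y(i)+g_j(z,c)+\delta\big[\one\{i'=k\}+(1-c)\one\{j'=0\}\big],\label{eq:Rf}\\
R^l&=\rho(z)-c,\qquad \rho(z)=2z(+)/\delta-z(-),\label{eq:Rl}
\end{align}
where
\[
g_+=g_0=0,\qquad g_-=8c-4,\qquad g_j=q_j(y^-,y)\quad(j\in[r]).
\]
For $p\in I^d$, let $z_p$ be the state in which $i$ has the law $y$ corresponding to $p$, $i^-=1$ and $j=0$. The map $p\mapsto z_p$ is affine, and $\rho(z_p)=0$.

Announcing costs the leader one unit. She earns two if the followers take the bet $+$. They are willing to do so only if she has announced, her move is legal, and they expect her not to announce tomorrow. The term $-z(-)$ cancels the profit that she will make tomorrow.

\begin{lemma}\label{lem:token}
For every $T$ this game is well posed, and $V^l_1(z_p)=\one\{p\in W_{T-1}\}$. Suppose $\varepsilon\sum_{s=0}^{T-1}\delta^s\le1/4$. Then in every $\varepsilon$-solution, both $V^l_1(z_p)$ and the probability of $c=1$ under $\theta_1[z_p]$ are within $1/4$ of this indicator.
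\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:token}.
\end{IEEEproof}

\subsection{One quantifier block per period}

\begin{theorem}\label{thm:levels}
Given a well-posed game, a rational state $z$ and a rational number $v$, consider the problem of deciding whether $V^l_1(z)\ge v$.
\begin{itemize}
\item[(a)] For each fixed $T\ge2$, it is $\Sigma_{T-1}\R$-complete.
\item[(b)] With $T$ given in unary, it is $\QR$-complete.
\end{itemize}
For every fixed $\delta$, hardness holds for time-homogeneous games with rewards of degree at most two in $z$ and with $V^l_1(z)\in\{0,1\}$.
\end{theorem}
\begin{IEEEproof}
Membership is proved in Appendix~\ref{app:upper}. For hardness, take a sentence \eqref{eq:nf}. Choose $K$ with $|P_j|\le K/k$ on the cube for all $j$, using the sums of the absolute values of the coefficients. Consider the token game with positions $(\xi_1,\dots,\xi_k,m)\in I^{kn+1}$ and legal moves given by
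\[
\xi'_i=\xi_{i+1}\quad(i<k),\qquad m'=m-1/k,\qquad \pm P_j(\xi')\le Km'\quad\text{for all }j.
\]
Start from $\xi=0$ and $m=1$. Each move appends a freely chosen block. The last constraints are vacuous during the first $k-1$ moves. At move $k$ they require the $k$ chosen blocks to solve the equations. By \eqref{eq:W}, the starting position is in $W_k$ exactly when \eqref{eq:nf} is true. Now apply Lemma~\ref{lem:token} with $T=k+1$ and $v=1$. The game of Section~\ref{sec:constr} is constructed in polynomial time.
\end{IEEEproof}

\subsection{One fixed game}

\begin{theorem}\label{thm:fixed}
There are a constant $c_0>0$ and a time-homogeneous game with $\delta=1/2$, well posed for every $T$, with the following properties.
\begin{itemize}
\item[(a)] Any algorithm that, given $T$ and a rational $z$, returns $V^l_1(z)$ within $1/4$ takes at least $2^{c_0T}$ steps on some input of length $O(T)$, for infinitely many $T$. This remains true if it may approximate the value of any $1/8$-solution instead.
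\item[(b)] For every $T\ge4$ there is a segment of states on which $V^l_1$ alternates between $0$ and $1$, with $2^{2^{\lfloor T/2\rfloor-1}}$ equally spaced jumps.
\end{itemize}
Conversely, fix the type and action sets, the kernel, $\delta$, and a finite list of stage rewards. For well-posed games with rewards from this list, a quantifier-free description of $V^l_1$ can be computed in time $2^{2^{O(T)}}$.
\end{theorem}
\begin{IEEEproof}
For (a) and (b), we construct in Appendix~\ref{app:fixed} a token game that verifies $2^n$ iterations of a map in $2n+1$ moves. We apply it to the map of Section~\ref{sec:ex}.

For the converse, fix a type $x_0$ and let $\Gamma_t$ be the graph of
\[
z\mapsto\big(V^l_t(z),\,V^f_t(z,\cdot)-V^f_t(z,x_0)\big).
\]
Adding a function of $z$ to $V^f_{t+1}$ changes neither $BR_t$ nor the differences of $V^f_t$. Hence \eqref{eq:f} and \eqref{eq:l} define $\Gamma_t$ from $\Gamma_{t+1}$ by one of finitely many fixed first-order formulas. By (F2), there is a constant $C$ such that a description of $\Gamma_{t+1}$ of length $\ell\ge2$ yields one of $\Gamma_t$ in time at most $\ell^C$. Iterating $T$ times gives the bound.
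\end{IEEEproof}

\textbf{Remark:} Suppose instead that the leader commits at the outset to a sequence $\gamma^l_1,\dots,\gamma^l_T$. Whether some such sequence and some equilibrium of the followers give her at least $v$ is a single existential sentence. This problem is therefore in $\exists\R$, even with $T$ in unary. For a fixed game the sentence has $O(T)$ variables and $O(T)$ polynomials of bounded degree. The initial states on a segment that satisfy it thus form at most $2^{O(T)}$ intervals \cite[Ch.~7]{BPR}. The second exponential in Theorem~\ref{thm:fixed}(b) comes from the leader optimizing again in every period.

\section{Special Case: When the Followers' Response Is Unique}\label{sec:regular}

The games above have discontinuous values and use ties among the followers. We now show that neither feature is necessary. Call a well-posed game \emph{regular} if the following two conditions hold.
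\begin{itemize}
\item For all $t<T$, $z$ and $\gamma^l$, the set $BR_t(z,\gamma^l)$ is nonempty and all its elements lead to the same next state.
\item The functions $V^l_t$ and $V^f_t$ are continuous and do not depend on the selections.
\end{itemize}
In a regular game, all responses to a given $\gamma^l$ give the leader the same payoff. The convention about which one she expects is therefore immaterial.

\begin{theorem}\label{thm:regular}
Fix $\delta$ and allow the rewards to depend on time.
\begin{itemize}
\item[(a)] For regular games and fixed $T\ge2$, deciding $V^l_1(z)\ge v$ is $\Sigma_{T-1}\R$-complete if $T$ is even, and deciding $V^l_1(z)>v$ is $\Sigma_{T-1}\R$-complete if $T$ is odd. With $T$ in unary, deciding $V^l_1(z)\ge v$ is $\QR$-complete.
\item[(b)] There are $c_1>0$ and regular games $G_T$ of horizon $T$, one for each large $T$, with common type sets, action sets and kernel, whose stage rewards are selected in polynomial time from one finite list. Approximating $V^l_1(z)$ in $G_T$ within $1/4$ takes at least $2^{c_1T}$ steps on some input of length $O(T)$, for infinitely many $T$. Along a segment of states, $V^l_1$ passes between the levels $0$ and $1$ at least $2^{2^{c_1T}}$ times.
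\end{itemize}
\end{theorem}
\begin{IEEEproof}
We replace the binary announcement by a real number. The leader has a strict incentive to report it correctly, and the followers forecast it exactly. For (b), repeated square roots turn a doubly exponentially small difference into a constant one. The details are in Appendices~\ref{app:layers} and~\ref{app:regular}.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

We define a map $F$ on finitely many disjoint closed rational boxes in $I^3$, some of which are degenerate. It takes values in $I^3$ and has two parts.

\subsection{The tent map}
On $\{0\}\times I\times\{0\}$, let
\[
F(0,s,0)=(0,\min\{2s,2-2s\},0).
\]
The $N$-th iterate of the tent map is $0$ at even multiples of $2^{-N}$, is $1$ at odd multiples, and is affine in between. The indicator that this iterate is at most $1/2$ is a square wave with $2^N$ equally spaced jumps. With $N=2^{\lfloor T/2\rfloor-1}$, this is the function in Theorem~\ref{thm:fixed}(b).

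It is hard to approximate even on average. A piecewise affine function with $B$ pieces splits $I$ into at most $2B$ intervals on each of which it stays on one side of $1/2$. On an interval of length $\ell$, the square wave takes each of its values on a set of measure at least $\ell/2-2^{-N}$. The mean absolute error is therefore at least $1/4-B2^{-N}$. A mean error of $1/8$ thus needs at least $2^{N-3}$ pieces, so piecewise linear interpolation needs a grid of doubly exponential size.

\subsection{A two-stack machine}
By the time hierarchy theorem \cite{HS}, there is a binary language $\mathcal L$ that can be decided in time $2^{O(\ell)}$ on words of length $\ell$, but not in time $O(2^\ell)$. Fix a deterministic machine with two binary stacks that decides $\mathcal L$ in $2^{O(\ell)}$ steps. Let it empty its stacks before accepting or rejecting, and remain idle afterwards.

Encode its control states by distinct rationals in $(0,1]$. As in \cite{SiSo}, encode a stack $\sigma_1\sigma_2\cdots\sigma_k$, read from the top, by $\sum_i(2\sigma_i+1)4^{-i}$. This number lies in $\{0\}$, $[1/4,1/2]$ or $[3/4,1]$ according as the stack is empty, has top symbol $0$, or has top symbol $1$. Pushing $\sigma$ is the map $s\mapsto(s+2\sigma+1)/4$, and popping is its inverse. One step of the machine is therefore affine on each box given by a control state and one of these three sets for each stack. This defines $F$ on those boxes.

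Let $\alpha_w$ be the initial configuration for a word $w$ of length $\ell\ge1$. It has $O(\ell)$ bits. There is an integer $C_0$ such that, for all $n\ge C_0\ell$,
\begin{equation}\label{eq:machine}
F^{2^n}(\alpha_w)=\begin{cases}\alpha_{\rm acc}&\text{if }w\in\mathcal L,\\ \alpha_{\rm rej}&\text{if }w\notin\mathcal L,\end{cases}
\end{equation}
where $\alpha_{\rm acc}\ne\alpha_{\rm rej}$ are the two final configurations.

\section{Conclusion}\label{sec:concl}

In this paper, we classified the master equation of well-posed Stackelberg mean field games with piecewise polynomial data, no private type for the leader, and ties resolved in her favor. Each additional period adds one block of real quantifiers. For a fixed game, computing one value can require exponential time, and the value function can have doubly exponentially many pieces.

All our lower bounds assume that the followers respond exactly. They do not exclude fast algorithms for profiles in which the followers are also only nearly optimal, since such profiles may be far from the exact solution. This is the distinction between weak and strong approximation in \cite{EY}. We leave open whether a single fixed game can be $\QR$-hard, and whether exponential lower bounds hold with two follower types, as in the examples of \cite{VB}.

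\appendices

\section{Proof of Lemma~\ref{lem:token}}\label{app:token}

We treat $\varepsilon$-solutions, including the exact case $\varepsilon=0$. Let $w_h$ be the indicator of $W_h$ on the simplex, and let $c_t(z)$ be the probability of $c=1$ under $\theta_t[z]$. Put
\[
\eta_t=\varepsilon\sum_{s=0}^{T-t}\delta^s\le\tfrac14,\qquad U_t(z)=\rho(z)+w_{T-t}(y).
\]
We prove by backward induction that a selection exists at every $(t,z)$, and that every selection satisfies
\begin{align}
&U_t(z)-\eta_t\le V^l_t(z)\le U_t(z),\qquad |c_t(z)-w_{T-t}(y)|\le\eta_t,\label{eq:ih1}\\
&V^f_t(z,x)=-y(i)+g_j(z,c_t(z))+M_t(z),\label{eq:ih2}
\end{align}
where $M_t$ does not depend on $x$.

At $t=T$, every $\gamma^l$ has a response and the leader receives $\rho(z)-c_T(z)$. So \eqref{eq:ih1} holds, and \eqref{eq:ih2} follows from \eqref{eq:Rf}.

Let $t<T$ and $h=T-t$. For a given $\gamma^l$, let $u$ be the law of $k$, and write $c$ for the probability of announcing. Let $z'=\phi(z,\gamma)$. Its law of previous locations is $y$. Denote its law of current locations by $y'$.

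\emph{Part 1: Followers.} By \eqref{eq:ih2} at $t+1$, the part of \eqref{eq:f} that depends on the action $(i',j')$ is $\delta$ times
\[
\big[u(i')-y'(i')\big]+b(j'),
\]
where
\[
b(+)=0,\qquad b(0)=1-c,\qquad b(-)=8c_{t+1}(z')-4,\qquad b(j)=q_j(y,y')\quad(j\in[r]).
\]
This expression does not depend on $x$, which gives \eqref{eq:ih2} at $t$. The location and the bet are optimized separately.

If $y'\ne u$, some location has $y'(i')>u(i')$ and another has $y'(i')<u(i')$. The first is used although the second is strictly better. So every response has $y'=u$, and then all locations are equally good. For the bets, \eqref{eq:ih1} at $t+1$ leaves two cases.
\begin{itemize}
\item If $u\in W_{h-1}$, then $b(-)\ge2$, while all other bets pay at most $1$. Hence $z'(-)=1$.
\item If $u\notin W_{h-1}$, then $b(-)\le-2$, so $z'(-)=0$. The bet $+$ is optimal exactly when $c=1$ and the move from $y$ to $u$ is legal.
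\end{itemize}
In both cases the set of optimal bets depends only on $(y,u,c)$. A response therefore exists: draw $i'$ from $u$ and take any optimal bet.

Call $(u,c)$ \emph{successful} if $c=1$, the move from $y$ to $u$ is legal, and $u\notin W_{h-1}$. We have shown that every response satisfies $z'(-)=w_{h-1}(u)$. If $(u,c)$ is successful, some response has $z'(+)=1$. Otherwise every response has $z'(+)=0$.

\emph{Part 2: Leader.} For feasible $\gamma$, Part~1 gives $U_{t+1}(z')=2z'(+)/\delta$. Replacing $V^l_{t+1}$ by $U_{t+1}$ in \eqref{eq:l} therefore gives
\[
J^*(\gamma)=\rho(z)-c+2z'(+),\qquad J^*-\delta\eta_{t+1}\le J_t\le J^*.
\]
By \eqref{eq:W}, a successful pair exists exactly when $y\in W_h$. So $J^*$ attains its maximum over feasible prescriptions, and this maximum is $U_t(z)$. For $\varepsilon=0$ we have $J_t=J^*$, so a maximizer exists. For $\varepsilon>0$ a selection exists because $J_t$ is bounded.

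Since $\eta_t=\varepsilon+\delta\eta_{t+1}$, every selection satisfies
\[
U_t(z)\ge J^*(\theta_t[z])\ge V^l_t(z)\ge U_t(z)-\eta_t.
\]
If $y\notin W_h$, then $z'(+)=0$, and this gives $c_t(z)\le\eta_t$. If $y\in W_h$, it forces $z'(+)>0$, and hence $c_t(z)=1$. This proves \eqref{eq:ih1}.

For $\varepsilon=0$, \eqref{eq:ih1} and \eqref{eq:ih2} show that the game is well posed. Taking $t=1$ and $z=z_p$ gives the remaining assertions.\hfill$\blacksquare$

\section{Membership in Theorem~\ref{thm:levels}}\label{app:upper}

In a well-posed game, $BR_t$, $J_t$ and the set $\Theta_t(z)$ of maximizers of \eqref{eq:l} do not depend on the selections.

A \emph{plan from time $t$} is a sequence $\pi=(z_s,\gamma_s,v^l_s,v^f_s)_{s=t}^T$, with $v^l_s\in\R$ and $v^f_s\in\R^{\cX}$, that satisfies the following conditions, where $v^l_{T+1}=v^f_{T+1}=0$.
\begin{itemize}
\item $z_{s+1}=\phi(z_s,\gamma_s)$ for $s<T$, and $v^l_s=\E R^l_s(z_s,A^l)+\delta v^l_{s+1}$ for all $s$.
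\item For every $x$, we have $v^f_s(x)=\max_a\E[R^f_s(z_s,x,a,A^l)+\delta v^f_{s+1}(X')]$, and $\gamma^f_s(\cdot|x)$ is supported on the maximizers.
\item $\gamma^l_T$ is supported on the maximizers of $R^l_T(z_T,\cdot)$.
\end{itemize}
With auxiliary variables for the subterms of the data, being a plan is an existential condition of polynomial length.

Call $\pi$ \emph{optimal from $s$} if $\gamma_{s'}\in\Theta_{s'}(z_{s'})$ for all $s'\ge s$. Every plan is optimal from $T$, because $J_T$ does not involve $\gamma^f$.

Suppose $\pi$ is a plan from time $s<T$ that is optimal from $s+1$. Some run of the recursion selects $\gamma_{s'}$ at $(s',z_{s'})$ for all $s'>s$. In that run $v^l_{s+1}=V^l_{s+1}(z_{s+1})$ and $v^f_{s+1}=V^f_{s+1}(z_{s+1},\cdot)$. Hence $\gamma_s$ is feasible and $v^l_s=J_s(z_s,\gamma_s)$. Conversely, by following any run, every feasible prescription extends to such a plan. Thus
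\begin{equation}\label{eq:plans}
V^l_s(z)=\max\{v^l_s:\ \pi\text{ is a plan from time $s$, }z_s=z,\ \pi\text{ is optimal from }s+1\}.
\end{equation}

It follows that $\pi$ fails to be optimal from $t$ exactly when there are $s\in\{t,\dots,T-1\}$ and a plan $\hat\pi$ from time $s$, optimal from $s+1$, with $\hat z_s=z_s$ and $\hat v^l_s>v^l_s$. Indeed, if $\pi$ is optimal from $t$, then $v^l_s=V^l_s(z_s)$ for all $s\ge t$, and \eqref{eq:plans} excludes such a plan. Otherwise, take the largest $s\ge t$ with $\gamma_s\notin\Theta_s(z_s)$. Then $\gamma_s$ is feasible and $v^l_s=J_s(z_s,\gamma_s)<V^l_s(z_s)$, so \eqref{eq:plans} supplies $\hat\pi$.

Treat the time index as a variable ranging over $[T]$, and pad all plans to the same length. Let $B_0$ be false, and define
\begin{align*}
B_{h+1}(t,\pi):\quad\exists s,\hat\pi\ \big[\,&t\le s<T,\quad \hat\pi\text{ is a plan from time }s,\\
&\hat z_s=z_s,\quad \hat v^l_s>v^l_s,\quad \neg B_h(s+1,\hat\pi)\,\big].
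\end{align*}
The conditions other than the last are written as a disjunction over the possible values of $s$. So $B_h$ occurs only once in $B_{h+1}$, and the length of $B_h$ is polynomial in $h$, $T$ and the size of the game. By induction, for $h\ge T-t$ the formula $B_h(t,\pi)$ says that $\pi$ is not optimal from $t$. By \eqref{eq:plans}, $V^l_1(z)\ge v$ is equivalent to
\[
\exists\pi\ \big[\,\pi\text{ is a plan from time }1,\quad z_1=z,\quad v^l_1\ge v,\quad \neg B_{T-2}(2,\pi)\,\big].
\]
In prenex form this sentence has $T-1$ alternating blocks and starts with $\exists$. The same argument applies with $>$ in place of $\ge$.\hfill$\blacksquare$

The last sentence makes sense for every game. It therefore also defines a complete problem without a promise.

\section{Proof of Theorem~\ref{thm:fixed}(a) and (b)}\label{app:fixed}

Let $S$ be the graph of the map $F$ of Section~\ref{sec:ex}, and let
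\[
Z=\{\alpha_{\rm acc}\}\cup\big(\{0\}\times[0,1/2]\times\{0\}\big).
\]
Both are finite unions of rational polytopes. A position consists of points $\alpha,\mu,\beta\in I^3$, a counter $m\in I$, and a mode. The four modes are encoded by four rationals in $I$. We display only the relevant coordinates and leave the others unconstrained. The legal moves are
\[
\begin{array}{lll}
\mathrm{root}(\alpha,m)&\to\ \mathrm{split}(\alpha,\mu,\beta,2m)&\text{for }m\le\frac12,\ \mu\in I^3,\ \beta\in Z,\\[2pt]
\mathrm{path}(\alpha,\beta,m)&\to\ \mathrm{split}(\alpha,\mu,\beta,2m)&\text{for }m\le\frac12,\ \mu\in I^3,\\[2pt]
\mathrm{split}(\alpha,\mu,\beta,m)&\to\ \mathrm{path}(\alpha,\mu,m)\ \text{ or }\ \mathrm{path}(\mu,\beta,m),&\\[2pt]
\mathrm{path}(\alpha,\beta,1)&\to\ \mathrm{stop}&\text{for }(\alpha,\beta)\in S.
\end{array}
\]

This relation is a finite union of rational polytopes $\{A_\nu(p,p')\le0\}$, with affine vector-valued maps $A_\nu$. To obtain a token game, append one coordinate $\lambda_\nu\in I$ for each polytope and require
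\[
\lambda'_\nu(1-\lambda'_\nu)\le0,\qquad\sum_\nu\lambda'_\nu=1,\qquad A_\nu(p,p')\le K(1-\lambda'_\nu),
\]
with $K$ large. The new coordinates select a polytope and do not affect which positions are winning. Our fixed game is the game of Section~\ref{sec:constr} for this token game, with $\delta=1/2$.

We claim that for $h\ge2n+1$, the position $\mathrm{path}(\alpha,\beta,2^{-n})$ is in $W_h$ exactly when $\alpha$ is joined to $\beta$ by $2^n$ steps of $S$. For $n=0$ this holds because $\mathrm{stop}$ has no legal move. For the inductive step, a split position is losing exactly when both of its successors are winning. So a path position with $n\ge1$ is winning exactly when some midpoint $\mu$ is reached from $\alpha$, and leads to $\beta$, in $2^{n-1}$ steps each. This proves the claim.

The same reasoning applies to the root. If $n\ge1$, $h\ge2n+1$, and all iterates of $F$ at $\alpha$ are defined, then
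\begin{equation}\label{eq:root}
\mathrm{root}(\alpha,2^{-n})\in W_h\quad\Longleftrightarrow\quad F^{2^n}(\alpha)\in Z.
\end{equation}

For (b), take $n=\lfloor T/2\rfloor-1$, so that $T-1\ge2n+1$. Let $\alpha=(0,s,0)$ with $s\in I$, and set the unused coordinates to zero. The corresponding states $z_p$ form a segment. By Lemma~\ref{lem:token} and \eqref{eq:root}, $V^l_1$ on this segment is the square wave of Section~\ref{sec:ex} with $N=2^n$.

For (a), given a word $w$ of length $\ell$, take $n=C_0\ell$, $T=2n+2$ and $p=\mathrm{root}(\alpha_w,2^{-n})$. The state $z_p$ has $O(T)$ bits and is computed in polynomial time. We have $\frac18\sum_{s\ge0}2^{-s}=\frac14$. By \eqref{eq:machine}, \eqref{eq:ih1} and \eqref{eq:root}, the value $V^l_1(z_p)$ of any $1/8$-solution lies in $[3/4,1]$ if $w\in\mathcal L$, and in $[-1/4,0]$ otherwise. An approximation within $1/4$ therefore decides whether $w\in\mathcal L$.

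Let $c_0=1/(4C_0)$. If an algorithm took fewer than $2^{c_0T}$ steps on these inputs for all large $T$, then $\mathcal L$ would be decidable in time $O(2^\ell)$. This contradicts the choice of $\mathcal L$.\hfill$\blacksquare$

\section{Regular Games That Realize a Given Recursion}\label{app:layers}

A \emph{layer} consists of a map $H:I^d\times I^d\to I^d$ given by terms, a term $\psi(y,u,e)$, and an exponent $\kappa\in\{1,2\}$. Given layers $(H_t,\psi_t,\kappa_t)$ for $t<T$, define $f_T=0$ and
\begin{equation}\label{eq:layer}
f_t(y)=\Big(\max_{u\in I^d}\psi_t\big(y,u,f_{t+1}(H_t(y,u))\big)\Big)^{1/\kappa_t}.
\end{equation}
We assume that all these maxima lie in $I$. The functions $f_t$ are then continuous.

\begin{lemma}\label{lem:layers}
For $T\ge2$, one can construct in polynomial time a regular game and a rational affine map $y\mapsto z_y$ such that
\[
V^l_1(z_y)=\kappa_1f_1(y)^{\kappa_1+1}\qquad(y\in I^d).
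\]
The type sets, action sets and kernel depend only on $d$. The rewards at time $t$ depend only on $\delta$, on layers $t-1$ and $t$, and on whether $t$ is the first or the last period.
\end{lemma}
\begin{IEEEproof}
Put $M=2d+2$ and $\cX=\cA^f=\{0,1,\dots,M\}$. A follower's action is her next type. Given $z$, set $s_0=0$ and $s_j=Mz(j)$ for $j\in[M]$, and write
\[
(s_1,\dots,s_M)=(y^-,u^-,c^-,e)\in\R^d\times\R^d\times\R\times\R.
\]
A bar denotes the coordinatewise minimum with $1$. The \emph{position} at time $t$ is $y=H_{t-1}(\bar y^-,\bar u^-)$, where $H_0(y,u)=y$. The state $z_y$ has $y^-=y$ and puts its remaining mass on type $0$.

The leader's actions are the vertices of the simplex
\[
\Big\{(u,c)\in\R_{\ge0}^{d}\times\R_{\ge0}:\ \sum_iu_i+c\le d+1\Big\},
\]
which contains $I^{d+1}$. All rewards will be affine in $(u,c)$, so we identify $\gamma^l$ with its mean. Put $\kappa_T=1$ and define
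\begin{align*}
R^f_t&=-s_x+c\,\one\{x=M\}+\delta\,\one\{t<T\}\,(y,u,c,0)_{a^f},\\
R^l_t&=r_t(z)-c\,\one\{t=T\}.
\end{align*}
Here $(y,u,c,0)_a$ is the $a$-th coordinate of this vector for $a\in[M]$, and is zero for $a=0$. Further, $r_1=0$, and for $t\ge2$,
\[
r_t(z)=\delta^{-1}\Big[(\kappa_{t-1}+1)\,c^-\,\psi_{t-1}(\bar y^-,\bar u^-,e)-(c^-)^{\kappa_{t-1}+1}\Big]-\kappa_te^{\kappa_t+1}.
\]
We prove by backward induction that maximizers exist, that every maximizer has $c=f_t(y)$, and that
\begin{equation}\label{eq:regih}
V^l_t(z)=r_t(z)+\kappa_tf_t(y)^{\kappa_t+1},\qquad V^f_t(z,x)=-s_x+f_t(y)\one\{x=M\}.
\end{equation}
At $t=T$ the leader chooses $c=0$, and the claims hold. Let $t<T$.

\emph{Part 1: Followers.} Let $z'$ be the next state, with coordinates $s'$ and position $y'$. Put $\sigma=(y,u,c,f_{t+1}(y'))$. Then $\sigma\ge0$ and $\sum_j\sigma_j\le M$. The part of \eqref{eq:f} that depends on the action is $0$ for action $0$ and $\delta(\sigma_j-s'_j)$ for action $j\in[M]$.

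Consider a response. If $s'_j>\sigma_j$, then action $j$ is used although it is worse than action $0$. Hence $s'_j\le\sigma_j$ for all $j\in[M]$. If one of these inequalities is strict, then $z'(0)>0$, so action $0$ is used although it is not optimal. Hence $s'_j=\sigma_j$ for all $j\in[M]$. The first $2d$ of these equations give $y'=H_t(y,\bar u)$, and therefore
\[
(s'_1,\dots,s'_M)=\big(y,\,u,\,c,\,f_{t+1}(H_t(y,\bar u))\big).
\]
This determines $z'$. Conversely, at this $z'$ all actions are equally good, so drawing every action from $z'$ is a response. Thus there is exactly one next state, and the maximum of \eqref{eq:f} is $-s_x+c\,\one\{x=M\}$.

\emph{Part 2: Leader.} At this next state, the last term of $r_{t+1}$ cancels the second term of $V^l_{t+1}$ in \eqref{eq:regih}. Hence
\[
J_t=r_t(z)+(\kappa_t+1)\,c\,\psi_t\big(y,\bar u,f_{t+1}(H_t(y,\bar u))\big)-c^{\kappa_t+1}.
\]
Since $c\ge0$, \eqref{eq:layer} gives
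\[
J_t\le r_t(z)+(\kappa_t+1)\,c\,f_t(y)^{\kappa_t}-c^{\kappa_t+1}.
\]
Over $c\ge0$, the right side has the unique maximizer $c=f_t(y)$, where it equals $r_t(z)+\kappa_tf_t(y)^{\kappa_t+1}$. The leader attains this bound by taking this $c$ and a maximizer $u\in I^d$ in \eqref{eq:layer}. This proves \eqref{eq:regih}, and the lemma follows.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:regular}}\label{app:regular}

\emph{(a)} Membership follows from Appendix~\ref{app:upper}. Given a sentence \eqref{eq:nf}, let $P$ be $\sum_jP_j^2$, scaled to take values in $I$ on the cube. Take $d=kn$, $T=k+1$, and all exponents equal to $1$. Let $H_t(y,u)$ replace block $t$ of $y$ by block $t$ of $u$. Put
\[
\psi_k=1-P(H_k(y,u)),\qquad\psi_t=1-e\quad(t<k).
\]
All maxima lie in $I$ and are attained. Consider the subformula of \eqref{eq:nf} that starts at $\exists\xi_t$, with its free blocks read from $y$. By backward induction, it is equivalent to $f_t(y)=1$ when $k-t$ is even, and to $f_t(y)>0$ when $k-t$ is odd. By Lemma~\ref{lem:layers}, $V^l_1(z_y)=f_1(y)^2$. So the sentence is equivalent to $V^l_1(z_y)\ge1$ for odd $k$, and to $V^l_1(z_y)>0$ for even $k$. Now apply (F1).

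\emph{(b)} We first extend the map $F$ of Section~\ref{sec:ex} to $I^3$. Let $F_\nu$ be its formula on the box $C_\nu$. Form
\[
\sum_\nu\max\{0,\,1-K\operatorname{dist}(\cdot,C_\nu)\}\,F_\nu
\]
and truncate each coordinate to $I$. The boxes are disjoint, so for large $K$ this map agrees with $F$ on them. It is given by terms, and we still call it $F$. Choose an integer Lipschitz constant $\Lambda\ge2$ for it such that $\|\alpha_{\rm acc}-\alpha_{\rm rej}\|\ge1/\Lambda$. Define
\[
D_0(\alpha,\beta)=\|F(\alpha)-\beta\|,\qquad D_{n+1}(\alpha,\beta)=\min_{\mu\in I^3}\max\{D_n(\alpha,\mu),D_n(\mu,\beta)\}.
\]
Every $D_n$ takes values in $I$ and is $(\Lambda+1)$-Lipschitz. Moreover, $D_n(\alpha,\beta)$ is the minimum of $\max_i\|F(\alpha_i)-\alpha_{i+1}\|$ over all chains $\alpha=\alpha_0,\dots,\alpha_{2^n}=\beta$. Hence it vanishes if $F^{2^n}(\alpha)=\beta$, and in general
\begin{equation}\label{eq:gap}
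\|F^{2^n}(\alpha)-\beta\|\le D_n(\alpha,\beta)\sum_{i=0}^{2^n-1}\Lambda^i\le\Lambda^{2^n}D_n(\alpha,\beta).
\end{equation}

Take $d=9$ and $y=(\alpha,\mu,\beta)$. We use five layers.
\begin{enumerate}
\item $H=y$, $\psi=1-D_0(\alpha,\beta)$ and $\kappa=1$. This produces the function $1-D_0(\alpha,\beta)$.
\item With $\lambda=u_1$ and $\kappa=1$,
\[
H=\big(\lambda\alpha+(1-\lambda)\mu,\ \mu,\ \lambda\mu+(1-\lambda)\beta\big),\qquad\psi=1-e-(\Lambda+1)\min\{\lambda,1-\lambda\}.
\]
This turns $1-D_n(\alpha,\beta)$ into $\max\{D_n(\alpha,\mu),D_n(\mu,\beta)\}$. Indeed, $\lambda=1$ and $\lambda=0$ give these two values. For any $\lambda$, the new pair of endpoints is within $1-\lambda$ of $(\alpha,\mu)$ and within $\lambda$ of $(\mu,\beta)$. By the Lipschitz bound, no other $\lambda$ does better.
\item $H=(\alpha,(u_1,u_2,u_3),\beta)$, $\psi=1-e$ and $\kappa=1$. This turns the output of layer~2 into $1-D_{n+1}(\alpha,\beta)$.
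\item $H=y$, $\psi=1-e$ and $\kappa=2$. This turns $1-D_n$ into $D_n^{1/2}$.
\item $H=y$, $\psi=e$ and $\kappa=2$. This takes a square root.
\end{enumerate}
Fix $n_0\ge1$ such that $\Lambda^{-2^{1-n_0}}\ge4/5$. For large $T$, put
\[
n=\lfloor(T-2-n_0)/3\rfloor,\qquad m=T-2-2n\ge n+n_0.
\]
Going backward from time $T-1$, use layer~1 once, then layers 2 and~3 alternately $n$ times each, then layer~4 once, and then layer~5 a total of $m-1$ times. This gives $T-1$ layers. Let $G_T$ be the resulting game of Lemma~\ref{lem:layers}. Its stage rewards come from a fixed finite list, and
\[
V^l_1(z_y)=2f_1(y)^3,\qquad f_1(y)=D_n(\alpha,\beta)^{2^{-m}}.
\]
If $F^{2^n}(\alpha)=\beta$, this value is $0$. If $\|F^{2^n}(\alpha)-\beta\|\ge1/\Lambda$, then \eqref{eq:gap} gives $D_n\ge\Lambda^{-2^{n+1}}$. In that case $f_1\ge4/5$ and $V^l_1>1$.

Take $\alpha=\alpha_w$, $\mu=0$, $\beta=\alpha_{\rm acc}$ and $T=3C_0\ell+n_0+2$, where $\ell$ is the length of $w$. By \eqref{eq:machine}, an approximation within $1/4$ decides whether $w\in\mathcal L$. The time bound follows as in Appendix~\ref{app:fixed}.

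Finally, take $\alpha=(0,s,0)$ and $\mu=\beta=0$. The value is $0$ when $s$ is an even multiple of $2^{-2^n}$, and exceeds $1$ when $s$ is an odd multiple. This gives $2^{2^n}$ passages between the two levels, with $n=T/3-O(1)$.\hfill$\blacksquare$

\end{document}
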